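# The Coverage Threshold of Non-Monotone Approximately Submodular Cover, and the Sharp Query Exponent in the Submodular Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** In non-monotone submodular cover, one seeks a cheap set whose value reaches a threshold $\tau$. Known streaming algorithms reach $(1-\epsilon)\alpha\tau$, where $\alpha$ is the ratio of a subroutine for unconstrained maximization. We determine how large $\alpha$ can be and what larger values cost, for non-negative functions on $n$ elements given by a value oracle. First, we define approximate submodularity separately for gains and losses, with parameters $\omega_1$ and $\omega_2$. The best ratio attainable with polynomially many queries is exactly $\omega/(1+\omega)$, where $\omega=\sqrt{\omega_1\omega_2}$. Exceeding it by a small constant $\Delta$ takes $\exp(\Theta(\Delta^2n))$ queries. Second, for submodular functions, $\exp((2+o(1))\Delta^2n)$ queries are necessary and sufficient for ratio $1/2+\Delta$, where first $n\to\infty$ and then $\Delta\to0$. Given an upper bound $\kappa$ on the optimal cost, each ratio yields a single-pass cover algorithm that loses a further factor $1-\epsilon$ and has cost $O(\kappa/(\epsilon^2\omega^2))$.

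**Key words:** approximately submodular; submodular cover; query complexity; streaming model; bicriteria algorithm

## 1 Introduction

A cover problem asks for a set $S$ of minimum cost with $f(S)\ge\tau$. When $f$ is not monotone, even finding a feasible set is hard, so algorithms settle for a fraction of $\tau$.

Wang, Yang, Zhang, and Zhang [1] study this problem for approximately submodular functions in a stream. Their algorithms keep a small pool of elements and pass it to a maximization subroutine with an unspecified ratio $\alpha$. They also record an exponential query lower bound for coverage above $1/2$. Two questions remain. Which $\alpha$ is available for approximately submodular functions? And since the pool is small enough to permit superpolynomial work, what does a larger $\alpha$ cost?

### 1.1 Related work

**(1) Non-monotone cover**

Crawford [2] obtained coverage $1/2-\epsilon$ at cost factor $O(\epsilon^{-2})$ for submodular functions in a stream. The algorithm uses disjoint buffers, as do Alaluf et al. [3]. Feldman and Kuhnle [4] reduced the offline cost factor to $O(\epsilon^{-1})$.

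**(2) Unconstrained maximization**

Double greedy, due to Buchbinder et al. [5], attains ratio $1/2$. Feige, Mirrokni, and Vondrák [6] proved that ratio $1/2+\Delta$ needs $\exp(\Omega(\Delta^2n))$ queries. Li, Liu, and Vondrák [7] showed that $1/2$ can be beaten unless a random set already nearly attains it. Nemhauser and Wolsey [8] studied the trade-off between queries and ratio for monotone functions under a cardinality constraint. Rubinstein and Zhao [9] gave parameterized algorithms for the non-monotone version of that problem. We know of no published algorithm matching the lower bound of Ref. [6].

**(3) Approximate submodularity**

The definition in Ref. [1] goes back to Lehmann et al. [10]. As Section 2 shows, it admits no non-monotone function unless its parameter equals one. Santiago and Yoshida [11] handled a similar difficulty for the submodularity ratio by treating the two signs separately. We apply their idea to single elements.

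### 1.2 Our contributions

All functions below are non-negative, and all algorithms are randomized.

- **The threshold.** For the class in Definition 1, the optimal polynomial-query ratio is $\alpha_0=\omega/(1+\omega)$. For small fixed $\Delta$, ratio $\alpha_0+\Delta$ takes $\exp(\Theta(\Delta^2n))$ queries. Against a comparison set of size $k$, $n\exp(O(\Delta^2k))$ queries suffice. The constants may depend on $\omega_1,\omega_2$, and the last bound has a further factor $O(\Delta^{-2})$ (Theorems 1 and 2).
- **Streaming cover.** Given an upper bound on the optimal cost, every such ratio transfers to one pass (Theorem 3).
- **The sharp exponent.** For submodular functions, ratio $1/2+\Delta$ takes $\exp((2+o(1))\Delta^2n)$ queries, as $n\to\infty$ and then $\Delta\to0$ (Theorem 4). To leading order in the exponent, this is the number of trials needed to guess a fraction $1/2+\Delta$ of a hidden $n$-bit string. Thus the instance of Ref. [6] is asymptotically the hardest one.

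The last result is the main one. It needs a new algorithm, built on a structure theorem for functions on which $1/2$ is hard to beat.

### 1.3 Paper organization

Section 2 gives the definitions. Section 3 proves the threshold and the streaming result. Section 4 proves the sharp exponent, and Section 5 concludes.

## 2 Preliminary

Let $|G|=n$, let $f:2^G\to\mathbf R_{\ge0}$, and let $c$ be an additive cost with positive element costs. The cover problem minimizes $c(S)$ subject to $f(S)\ge\tau$, where $\tau\le\max f$. Its optimal cost is $OPT$. Write $f(x|A)=f(A+x)-f(A)$ and $a^\pm=\max\{\pm a,0\}$.

Ref. [1] requires $\omega f(x|B)\le f(x|A)$ for all $A\subseteq B$ and $x\notin B$. If $\omega<1$, the choice $A=B$ gives $f(x|A)\ge0$, so $f$ is monotone. We therefore use the following definition.

**Definition 1** For $\omega_1,\omega_2\in(0,1]$, a function $f$ is *$(\omega_1,\omega_2)$-approximately submodular* if, for all $A\subseteq B$ and $x\notin B$,
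$$f(x|A)^+\ge\omega_1f(x|B)^+,\qquad f(x|B)^-\ge\omega_2f(x|A)^-.$$
We put $\omega=\sqrt{\omega_1\omega_2}$ and $\alpha_0=\omega/(1+\omega)$.

The case $\omega_1=\omega_2=1$ is submodularity. The functions of Ref. [1] satisfy the definition with $\omega_2=1$ and with $\omega_1$ equal to their parameter.

**Definition 2** For a given class, $Q(n,\alpha)$ is the least number of queries with which an algorithm finds, for every function in the class and with probability at least $2/3$, a set of value at least $\alpha\max f$.

For submodular $f$, let $F$ be its multilinear extension and let $M=-\nabla^2F$. A scalar used as a vector denotes a constant vector. We use four standard facts, which also hold on sub-boxes of the cube where applicable.

- **(F1)** The entries of $M$ are non-negative. Hence $\nabla F$ is coordinatewise non-increasing, and $F$ is concave along non-negative directions.
- **(F2)** If $0\le F\le1$ and $z\in[a,1-a]^G$, then $\|\nabla F(z)\|_1\le2/a$. To see this, apply concavity to a step of length $a$ against the positive partial derivatives, and then against the negative ones.
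- **(F3)** If $F\ge0$, its maximum is at most four times its value at the center [6].
- **(F4)** The marginals along any ordering of $G$ define an affine minorant of $F$ that is exact at $0$ and $1$ [12]. By (F3), its error is at most $4[F(1/2)-(F(0)+F(1))/2]$.

## 3 Coverage Threshold for Approximately Submodular Cover

We begin with the lower bound. It rescales the function of Ref. [6] differently in three regions.

**Theorem 1** Let $q=\sqrt{\omega_2}/(\sqrt{\omega_1}+\sqrt{\omega_2})$ and $0<w<2\min\{q,1-q\}$. For every fixed
$$\alpha>r(w):=\frac{\omega q(1-q)}{\omega q(1-q)+(q-w/2)(1-q-w/2)},$$
we have $Q(n,\alpha)\ge\exp(w^2n/2-O(\log n))$. The same bound holds for reaching $\alpha\tau$ in the cover problem, at any cost.

**Proof** Assume that $n$ is even, adding a dummy element otherwise. Round $q$ and $w/2$ to multiples of $2/n$. Choose $O$ uniformly among the sets of size $n/2$. For a set $S$, let $x$ and $y$ be the fractions of $O$ and $G\setminus O$ that it contains. Put $u=x-q-w/2$, $v=y-q+w/2$, and
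$$\Psi(u,v)=\begin{cases}-uv,&u\ge v,\\-(u+v)^2/4,&u<v.\end{cases}$$
The partial derivatives of $\Psi$ are $-\min\{v,(u+v)/2\}$ and $-\max\{u,(u+v)/2\}$. Both are non-increasing in each variable.

Let $\lambda=1$ on the quadrant $u\ge0\ge v$. Elsewhere, let $\lambda=\omega_1$ if $u+v\le0$ and $\lambda=\omega_2$ otherwise. The product $\lambda\Psi$ is continuous, because $\Psi$ vanishes where these regions meet. Define
$$f(S)=f_*+\lambda\Psi(u,v),\qquad f_*=\max\{\omega_1q^2,\omega_2(1-q)^2\}.$$
Since $\Psi\ge-(u+v)^2/4$ and $-2q\le u+v\le2(1-q)$, we have $f\ge0$.

Both partial derivatives are non-negative in the $\omega_1$ region and non-positive in the $\omega_2$ region. By the rounding, neither changes sign during the addition of one element. So each positive marginal of $\Psi$ is multiplied by a number in $[\omega_1,1]$, and each negative marginal by a number in $[\omega_2,1]$. Definition 1 follows.

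If $x-y\le w$, then $f(S)\le f_*$ and $f(S)$ depends only on $|S|$. For fixed $S$, the difference $x-y$ is an average of $n$ uniform signs, conditioned on $|O|=n/2$. Hoeffding's inequality gives
$$\Pr[x-y>w]\le(n+1)e^{-w^2n/2}.$$
Run the algorithm with the answers that depend only on $|S|$, and take a union bound over its queries and its output. With fewer than the stated number of queries, it returns a value of at most $f_*$ with probability greater than $1/3$.

Finally, $f_*/f(O)=r(w)+O(1/n)$. For the cover problem, take $\tau=f(O)$, which does not depend on $O$. ■

Note that $r(w)=\alpha_0+O(w)$. For submodular functions, $r(w)=1/2+w/2+O(w^2)$.

### 3.1 Biased double greedy algorithm

Fix $\alpha\in[\alpha_0,1)$ and put
$$\delta=\frac{\omega(1-\alpha)}{2\alpha},\quad s=\sqrt{\frac{\omega_1}{\omega_2}},\quad K=\Big(\frac{1-\delta}{\delta}\Big)^2,\quad B=\frac{(1+K)^2}{4K}.$$
Algorithm 1 modifies the probabilities used in Ref. [5].

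> **Algorithm 1 Biased-Double-Greedy**
>
> **Step 1:** Set $X:=\varnothing$ and $Y:=G$.
>
> **Step 2:** For each element $i$, compute $a=f(i|X)$ and $b=-f(i|Y-i)$. Reject $i$ if $a\le0$. Otherwise, accept it if $sb\le\delta a$. In the remaining case, accept it with odds $t=\delta b/(sb-\delta a)$. Acceptance adds $i$ to $X$, and rejection removes it from $Y$.
>
> **Step 3:** Output the best set queried.

**Lemma 1** Suppose $f(O)\ge\tau>0$ and $|O|\le k$. For $\epsilon\in(0,1)$, Algorithm 1 returns a value of at least $(1-\epsilon)\alpha\tau$ with probability at least $\epsilon^2B^{-k}/4$. If $\alpha=\alpha_0$, its expected value is at least $\alpha_0\tau$.

**Proof** Consider an *ideal run* that uses odds $Kt$ in place of $t$ whenever $i\in O$. Charge $a^+/\omega_1$ for rejecting $i\in O$, and $b^+/\omega_2$ for accepting $i\notin O$. By Definition 1, the charge bounds the decrease of $f((O\cup X)\cap Y)$. Thus, if $L$ is the accumulated charge, the final set has value at least $\tau-L$.

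We claim that
$$Z=\tau-L+(\delta/\omega)(f(X)+f(Y))$$
is a submartingale in the ideal run.

If $a\le0$, then $b\ge0$ and nothing is charged. In the case of forced acceptance, the charge is at most $sb^+/\omega\le\delta a/\omega$.

In the random case with $i\notin O$, the expected change is proportional to $\delta(ta+b)-tsb=0$. With $i\in O$, it is proportional to $\delta(Kta+b)-a/s$. This is non-negative because
$$\frac{a/s-\delta b}{\delta at}=\frac{1+\delta^2-\delta\big(\frac a{sb}+\frac{sb}a\big)}{\delta^2}\le K.$$
The claim follows. When $\alpha=\alpha_0$, we have $K=1$, so the ideal run is the real run. This proves the expectation bound.

In general, stop as soon as a queried set reaches $(1-\epsilon)\alpha\tau$, before updating $X$ or $Y$. We may assume that $\varnothing$ and $G$ do not reach this value. Then $Z\le2\tau$ throughout, and $Z\le(1-\epsilon)\tau$ at the end of a run that never stops. So the ideal run stops with probability at least $\epsilon/2$.

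The two runs use different probabilities in at most $k$ steps. A step with real acceptance probability $p$ multiplies the second moment of the likelihood ratio by
$$\frac{pK^2+1-p}{(pK+1-p)^2}\le B.$$
By Cauchy–Schwarz, the real run stops with probability at least $(\epsilon/2)^2B^{-k}$. ■

For $\alpha$ near $\alpha_0$, we have $\ln B\le(K-1)^2/(4K)=O((\alpha-\alpha_0)^2)$. Repeating Algorithm 1 with $\alpha=\alpha_0+2\Delta$ and $\epsilon=\Delta$, and applying Theorem 1, gives the following result.

**Theorem 2** For non-negative $(\omega_1,\omega_2)$-approximately submodular functions, with constants depending on $\omega_1,\omega_2$:

- $O(n)$ queries give expected ratio $\alpha_0$, and every larger constant ratio needs exponentially many queries.
- For every sufficiently small $\Delta>0$ and all large $n$, $Q(n,\alpha_0+\Delta)=\exp(\Theta(\Delta^2n))$.
- For such $\Delta$, $O(n\Delta^{-2})\exp(O(\Delta^2k))$ queries give value $(\alpha_0+\Delta)\max_{|O|\le k}f(O)$ with probability at least $2/3$. The output may have more than $k$ elements.

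Since $\alpha_0\to0$ as $\omega_2\to0$, restricting only the positive marginals would allow no constant ratio.

### 3.2 Single-pass algorithm for cover problem

We use the buffers of Refs. [1–3]. Their analysis needs one additional step under Definition 1.

> **Algorithm 2 Stream-Cover**
>
> **Step 1:** Given $\kappa\ge OPT$ and $\epsilon\in(0,1)$, set $\theta=\epsilon\omega_1\tau/(2\kappa)$. Open $\ell=\lceil2/(\epsilon\omega_2)\rceil$ empty buffers.
>
> **Step 2:** Add each arriving $x$ with $c(x)\le\kappa$ to the first buffer $S_j$, if any, with $f(x|S_j)\ge\theta c(x)$. If $f(S_j)\ge\tau$, output $S_j$ and stop.
>
> **Step 3:** Run an $\alpha$-approximation for unconstrained maximization on $U=\bigcup_jS_j$, and output its result.

**Theorem 3** Algorithm 2 makes one pass, and its stored elements and output have total cost $O(\kappa/(\epsilon^2\omega^2))$. With probability at least $2/3$, its output has value at least $(1-\epsilon)\alpha\tau$. It needs $O(n\ell)+Q(|U|,\alpha)$ queries.

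**Proof** Each buffer costs at most $\tau/\theta+\kappa$, which gives the cost bound. Suppose Step 3 is reached, and let $O$ be an optimal cover.

Enlarge $O$ to $O'$ by adding elements of $U$ with positive marginal until none remains. The remaining elements of $U$ then have non-positive marginals over every superset of $O'$. Adding the buffers one after another, Definition 1 gives
$$f(O')\ge f(O')-f(O'\cup U)\ge\omega_2\sum_j\big(f(O')-f(O'\cup S_j)\big).$$
Hence $f(O'\cup S_j)\ge(1-\epsilon/2)\tau$ for some $j$.

Each $x\in O\setminus U$ was rejected by this buffer. Its marginal over any superset of $S_j$ is therefore at most $\theta c(x)/\omega_1$. Deleting all these elements loses at most $\epsilon\tau/2$. Thus $U$ contains a set of value at least $(1-\epsilon)\tau$. ■

## 4 Sharp Query Exponent for Submodular Functions

Let $O$ be optimal, and let $\sigma=2\cdot1_O-1$ be its sign vector. About $e^{2\eta^2n}$ random sets include one that agrees with $O$ on a fraction $1/2+\eta$ of the elements. Such a set need not be good. Roughly speaking, it has ratio $1/2+\eta$ when the gradient there is uncorrelated with $\sigma$. The proof shows that any such correlation can be either exploited or canceled.

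### 4.1 Conventions and calibration

Fix $\gamma\in(0,1/20)$. Take $\eta$ small in terms of $\gamma$, and $n$ large in terms of $\eta$. In this section, $O(\cdot)$ hides constants depending only on $\gamma$. Put
$$\zeta=\eta^{0.49},\qquad\nu=\eta^{0.52},\qquad R=2\eta^2/(1-7\gamma)^2.$$

Replace $F(z)$ by $F(\eta^2+(1-2\eta^2)z)$. This is again the multilinear extension of a non-negative submodular function. By (F1), its maximum is at least $(1-\eta^2)^2$ times the old one. Scale the new maximum to 1, and let $O$ be a maximizer of the new function. The algorithm can try a fine grid of scales, by (F3).

Polynomially many samples estimate $F$, its derivatives, and their averages to within $n^{-10}$, with failure probability $2^{-n^2}$. We divide only by quantities that are at least $n^{-2}$. The estimation errors are therefore $o(1)$ as $n\to\infty$, and we suppress them. The algorithm generates *candidate* points $z$. Sampling turns each into a set of value at least $F(z)-1/n$.

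Define
$$V_i=|\partial_iF(0)|+|\partial_iF(1)|+n^{-2},\qquad W_i=\partial_iF(\gamma)-\partial_iF(1-\gamma)+n^{-2}.$$
Then $|\partial_iF|\le V_i$ everywhere, and $\partial_iF$ varies by at most $W_i$ on $[\gamma,1-\gamma]^G$. By (F2), $\sum_i V_i=O(\eta^{-2})$ and $\sum_i W_i=O(1)$. Write $\|v\|_*^2=\sum_iv_i^2/W_i$.

The next lemma is a branching form of the multicalibration argument of Ref. [13].

**Lemma 2** Let $\mathcal K\subseteq[-1,1]^G$ be closed and convex, with $\sigma\in\mathcal K$. Suppose each $d\in\mathcal K$ determines polynomially many computable vectors $v$, called *probes*, with $|v_i|\le2V_i$. One can list $n^{O_\eta(1)}$ points of $\mathcal K$, one of which is *calibrated*:
$$|\langle v,\sigma-d\rangle|\le\eta^2\quad\text{for all its probes }v.$$

**Proof** Use the squared norm $\sum_iV_ix_i^2$. If $\langle\pm v,\sigma-d\rangle>\eta^2$, move $d$ by $\pm\eta^5(v_i/V_i)_i$ and project onto $\mathcal K$. The squared distance to $\sigma$ decreases by at least $2\eta^7-O(\eta^8)$. It is initially $O(\eta^{-2})$. So it suffices to branch over all probes and signs to depth $O(\eta^{-9})$. ■

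We next need a comparison along two double greedy paths. It is a variant of an inequality of Aggarwal and Lu [14].

Given $d$, $J\subseteq G$, and $\mu\in(0,1/2]$, put $m=1/2+d/(2+4\mu)$. Let $F^J$ be $F$ with the coordinates in $J$ fixed to those of $m$. For $t\in[0,1]$, let $X_t$ equal $tm$ on $J$ and 0 elsewhere. Let $Y_t$ equal $1-t(1-m)$ on $J$ and 1 elsewhere. Put
$$a_i=\int_0^1\partial_iF(X_t)\,dt,\qquad b_i=-\int_0^1\partial_iF(Y_t)\,dt,$$
so that $a_i+b_i\ge0$. The *path probe* has entries $((1-m_i)a_i-m_ib_i)/2$ on $J$ and zero elsewhere.

**Lemma 3** If $d$ is calibrated for the path probe, then
$$F^J(1_O)+\mu\big(F^J(0)+F^J(1)\big)\ge1-\eta^2+\sum_{i\in J}\frac{4\mu^2-1+d_i^2}{4+8\mu}(a_i+b_i).$$

**Proof** Write $o_i$ for the entries of $1_O$. Let $O_t$ agree with $Y_t$ on $O$ and with $X_t$ elsewhere. Then $X_t\le O_t\le Y_t$. The quantity $F(O_t)+\mu(F(X_t)+F(Y_t))$ starts at a value of at least 1. By (F1), it increases by at least
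$$\sum_{i\in J}\big[\mu m_ia_i+\mu(1-m_i)b_i-o_i(1-m_i)a_i-(1-o_i)m_ib_i\big].$$
Replacing $o_i$ by $(1+d_i)/2$ changes this sum by at most $\eta^2$. After this replacement, both $a_i$ and $b_i$ have the stated coefficient. ■

**Lemma 4** Put $\Gamma=\sqrt{24/\gamma}$. There is a procedure $\mathrm{Test}(v)$ using $n^{O_\eta(1)}$ queries with the following property. If $v\ne0$ and $|\langle v,\sigma\rangle|\ge\Gamma\sqrt\eta\,\|v\|_*$, it generates a candidate of value at least $1/2+\eta$.

**Proof** Try both signs of $v$. Apply Lemma 2 to
$$\mathcal K=\{d\in[-1,1]^G:\langle v,d\rangle\ge\Gamma\sqrt\eta\,\|v\|_*\},$$
using the path probe for $J=G$ and $\mu=1/2$. Take the resulting points $m$ as candidates.

The times $t\le\gamma$ give $a_i+b_i\ge\gamma(W_i-n^{-2})$. Cauchy–Schwarz gives $\sum_iW_id_i^2\ge\Gamma^2\eta$ on $\mathcal K$. For the calibrated point, Lemma 3 yields $2F(m)\ge1+3\eta-O(\eta^2)$. ■

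### 4.2 The algorithm

Given $d$, set $J=\{i:|d_i|>\zeta\}$, $2\mu=\sqrt{1-\zeta^2}$, and $I=G\setminus J$. From now on, $F$ means $F^J$ and all vectors are restricted to $I$. In particular, $\|d\|_\infty\le\zeta$. The fixed coordinates lie in $[\gamma,1-\gamma]$, so the bounds $W_i$ still apply. Probes and test vectors are extended by zero on $J$, and Test uses the unrestricted function. Put
$$g_t=\nabla F(t),\qquad g=g_{1/2},\qquad\psi=g_{1/4}-g_{3/4}\ge0.$$

We construct a random point near the center as follows. Choose $z^0$ uniformly from the two options $1/2$ and $(1+d)/2$. For a positive semidefinite matrix $\Sigma$ with unit diagonal, draw $\chi\sim N(0,\Sigma)$. Let $D$ be $\sqrt{\eta/2}\,\chi$ with each entry clipped to $[-\zeta,\zeta]$. Draw a scalar $u$ uniformly from $[-\nu,\nu]$, and set
$$\bar z=z^0+D,\qquad z=\bar z+u.$$

For each option $z^0$, choose $\Sigma$ uniformly from the iterates of online gradient descent over these matrices. At the current iterate $\Sigma$, use the linear loss $\langle\mathbb E[M(z)\mid\Sigma],\cdot\rangle$. For polynomially bounded losses and diameter, the average regret after $T$ rounds is $\mathrm{poly}(n)/\sqrt T$ [15]. Comparing with $\sigma\sigma^\top$, polynomially many rounds give
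$$\mathbb E\langle M(z),\Sigma\rangle\le\mathbb E\,\sigma^\top M(z)\sigma+\eta^2.\tag{1}$$

The probes of $d$ are:

- the path probe for $J$ and $\mu$;
- $g_t$, for $t$ in a grid of mesh $n^{-3}$;
- the coordinatewise product $\psi\circ d$;
- $\mathbb E[\nabla F(z)\mid z^0]$, for both options.

For $\xi\in\{3\gamma,1-3\gamma\}^I$, define
$$N(\xi)=\mathbb E_uM(\xi+u),\qquad N^{\rm lo}_{ij}=\min\{N_{ij},\eta^{1.1}W_i\},\qquad N^{\rm hi}=N-N^{\rm lo}.$$

> **Algorithm 3 Calibrate-and-Sample**
>
> **Step 1:** Apply Lemma 2 with $\mathcal K=[-1,1]^G$ and the probes above. Perform Steps 2 and 3 for every listed $d$.
>
> **Step 2:** Take $1/2$ and $1/2+\zeta\,\mathrm{sign}(g)$ as candidates.
>
> **Step 3:** Repeat $\lceil e^{Rn}\rceil$ times. Draw $\bar z$ and $u$. Draw $\xi\in\{3\gamma,1-3\gamma\}^I$ with independent coordinates and mean $\bar z$, and draw a uniform $\phi\in\{\pm1\}^I$. Take $\xi+u$ as a candidate, and run $\mathrm{Test}(N^{\rm lo}(\xi)\phi)$.
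>
> **Step 4:** Round all candidates and output the best set.

Fix a calibrated $d$. We may assume that both candidates in Step 2 have value at most $1/2+\eta$.

Write points as $(x,y)$, with $x$ indexed by $O\cap I$ and $y$ by $I\setminus O$. Put
$$f_1=F(1,0),\qquad f_0=\tfrac12\big(F(0,0)+F(1,1)\big).$$
Lemma 3 gives $f_1+2\mu f_0\ge1-\eta^2$, and hence
$$f_1+f_0\ge1-\eta^2+\zeta^2f_0/2.\tag{2}$$

Let $\pi$ consist of the slopes of the minorants in (F4) for $F(\cdot,0)$ and $F(1,\cdot)$. Then $\langle\pi,\sigma\rangle=2(f_1-f_0)$. For any point $w=(x,y)$, define the tangent gaps
$$s^+(w)=F(w)+\langle\nabla_xF(w),1-x\rangle-F(1,y),$$
$$s^-(w)=F(w)-\langle\nabla_yF(w),y\rangle-F(x,0).$$
Both are non-negative by (F1). Adding them and using the minorants gives
$$2F(w)\ge f_1+f_0+\langle\pi,w-\tfrac12\rangle-\langle\nabla F(w),1_O-w\rangle+s^+(w)+s^-(w).\tag{3}$$
We will apply this inequality at $z+\eta\sigma$.

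### 4.3 Structure of nearly tight instances

The next lemma says that, under our assumption, $F$ behaves like a function that is affine in $x$ and affine in $y$. This relates the unknown vector $\pi$ to vectors that the algorithm computes.

**Lemma 5** The following statements hold.

(a) $\|\nabla F(w)\|_1=O(\zeta)$ whenever $\|w-1/2\|_\infty\le4\zeta$.

(b) $\|\pi-g-\sigma\circ\psi\|_1=O(\zeta^2)$.

(c) $\|\mathbb E[\nabla F(z)\mid z^0=1/2]-g\|_1=O(\zeta^2)$.

**Proof** Put $h(t)=F(t,t)$ and
$$\mathcal E=\eta+\zeta\max_{t\in[1/4,3/4]}\|g_t+g_{1-t}\|_1.$$
Calibration gives $|\langle g_t+g_{1-t},\sigma\rangle|=O(\mathcal E)$ on this interval.

*Step 1: The gaps on the diagonal are small.* Let $H(t)=(h(t)+h(1-t))/2$. For $t\le1/2$, fact (F1) shows that the derivative of $F(1-t,t)+H(t)$ is at least $-\langle g_t+g_{1-t},\sigma\rangle/2$. Hence, for $t\in[1/4,1/2]$,
$$F(1-t,t)+H(t)\le2h(1/2)+O(\mathcal E).$$
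With $\lambda=1-2t$, concavity in each of the two scalar arguments gives
$$F(1-t,t)\ge\lambda^2f_1+\lambda(1-\lambda)(f_1+f_0)+(1-\lambda)^2h(1/2).$$
Our assumption and (2) give $h(1/2)\le(f_1+f_0)/2+O(\eta)$. Combining these bounds,
$$H(t)\le2t(1-t)f_1+(t^2+(1-t)^2)f_0+O(\mathcal E).\tag{4}$$

The chord gaps
$$r^+(t)=F(1,t)-(1-t)f_1-tF(1,1),\qquad r^-(t)=F(t,0)-tf_1-(1-t)F(0,0)$$
are non-negative. Expanding the definitions at the point $(t,t)$ gives
$$\begin{aligned}t(s^++r^+)+(1-t)(s^-+r^-)={}&h(t)+t(1-t)\langle g_t,\sigma\rangle-2t(1-t)f_1\\&-t^2F(1,1)-(1-t)^2F(0,0).\end{aligned}\tag{5}$$
Add (5) for $t$ and $1-t$, and apply (4). All four gaps are $O(\mathcal E)$ for $t\in[1/4,3/4]$. By (F4), the two minorants defining $\pi$ have error $O(\mathcal E)$ everywhere.

*Step 2: The slopes are nearly affine.* Let $\mathcal B=[3/4,1]^{O\cap I}$. For $w=(x,y)$ with $x\le3/4$, the tangent at $w$ approximates $F(\cdot,y)$ on $\mathcal B$ to within $s^+(w)$. This holds because the tangent's error increases with each coordinate above $x$.

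Consequently, the non-negative function
$$A(x)=F(x,3/8)-\tfrac12\big(F(x,0)+F(x,3/4)\big)$$
is within $O(\mathcal E)$ of an affine function on $\mathcal B$. At the two extreme corners, $A(3/4)\le s^-(3/4,3/4)=O(\mathcal E)$ and $A(1)=O(\mathcal E)$. So this affine function is $O(\mathcal E)$ at the center of $\mathcal B$ and at least $-O(\mathcal E)$ everywhere on $\mathcal B$. Reflection through the center gives $A=O(\mathcal E)$ throughout $\mathcal B$. By (F4), for each $x\in\mathcal B$, the function $F(x,\cdot)$ is within $O(\mathcal E)$ of an affine function on $[0,3/4]^{I\setminus O}$.

Now take two random vectors $y$ in this last box with the same mean. Their functions $\mathbb EF(\cdot,y)$ agree on $\mathcal B$ to within $O(\mathcal E)$. Hence their mean approximate slopes agree in $\ell_1$, up to a constant times the sum of $\mathcal E$ and the mean approximation errors. The approximate slope is $\nabla_xF(w)$ for a point $w$ as above, and it is the $x$-part of $\pi$ when $y=0$.

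Applying the same argument to $F(1-\cdot)$ handles the coordinates in $I\setminus O$. We obtain
$$\|g_t-g-(1-2t)\psi\|_1=O(\mathcal E)\quad\text{for }t\in[1/4,3/4],\tag{6}$$
$$\|\pi-g-\sigma\circ\psi\|_1=O(\mathcal E),\tag{7}$$
$$\|\mathbb E\nabla F(w)-g\|_1=O\big(\mathcal E+\mathbb E[s^+(w)+s^-(w)]\big).\tag{8}$$
Here (8) holds for any random $w\in[1/4,3/4]^I$ with mean $1/2$. For (6), mix the levels $1/4$ and $3/4$. For (7), write $1/4$ as the mean of $0$ and $1/2$, and symmetrically for $3/4$.

*Step 3: The error is $O(\zeta^2)$.* By (F2), $\|\psi\|_1=O(1)$. Monotonicity of the gradient and (6) give $\|\nabla F(w)-g\|_1=O(\zeta+\mathcal E)$ for $w$ as in (a).

Equations (5) and (2), together with calibration, give
$$h(1/2)\ge1/2-\zeta\|g\|_1/4-O(\eta^2).$$
Therefore
$$1/2+\eta\ge F(1/2+\zeta\,\mathrm{sign}(g))\ge1/2+\tfrac34\zeta\|g\|_1-O(\zeta^2+\zeta\mathcal E).$$
Thus $\|g\|_1=O(\zeta+\mathcal E)$. By (6), $\mathcal E=O(\zeta^2+\zeta\mathcal E)$, so $\mathcal E=O(\zeta^2)$. This proves (a) and (b).

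For (c), condition on $z^0=1/2$, so that $\mathbb Ez=1/2$. Part (a) gives $F(z)\le1/2+O(\zeta^2)$. Part (a) and calibration give $\mathbb E\langle\nabla F(z),1_O-z\rangle=O(\zeta^2)$. Equations (2) and (3) then show that $\mathbb E[s^+(z)+s^-(z)]=O(\zeta^2)$. Now apply (8). ■

Integrating $M1$ over $u$ gives a difference of two gradients. Hence Lemma 5(a) and the definition of $W_i$ imply
$$\mathbb E_u\,1^\top M(\bar z+w+u)1=O(\zeta/\nu)=O(\eta^{-0.03})\quad\text{if }\|w\|_\infty\le\eta,\tag{9}$$
$$(N(\xi)1)_i\le W_i/(2\nu).\tag{10}$$

### 4.4 Stability of the Hessian

For $s\in[0,\eta]$, define an *ideal trial at level $s$*. It is a trial of Step 3 in which $\xi$ has mean $\bar z+s\sigma$ and $\phi$ has mean $\eta^{1.01}\sigma$, with all their coordinates independent given $\bar z$.

Given $\bar z$, the log-likelihood ratio between an ideal and a real trial is a sum of independent bounded terms. Its ideal mean is at most
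$$n\Big(\frac{(2+O(\zeta))\eta^2}{(1-6\gamma)^2}+\eta^{2.02}\Big)\le(R-3\eta^3)n.$$
By Chebyshev's inequality, an event of ideal probability at least $\eta^{10}$ has real probability at least $e^{-(R-\eta^3)n}$. We therefore have the following *sampling principle*: every such event occurs in Step 3 with probability $1-o(1)$.

**Lemma 6** Either Step 3 finds a candidate of value at least $1/2+\eta$ with probability $1-o(1)$, or, for all $s\in[0,\eta]$,
$$\big|\mathbb E\,\sigma^\top\big(M(z+s\sigma)-M(z)\big)\sigma\big|=O(\eta^{0.025}).$$

**Proof** Let $\xi^s$ be the vector $\xi$ in an ideal trial at level $s$. Multilinearity gives $\mathbb EN(\xi^s)=\mathbb EM(z+s\sigma)$. We treat the small and large entries of $N$ separately.

*Small entries.* Put $v=N^{\rm lo}\phi$. Suppose that, at some level, $v$ satisfies the hypothesis of Lemma 4 with ideal probability at least $\eta^{10}$. Then the sampling principle gives the first alternative.

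Otherwise, since $\|v\|_1=O(1/\nu)$ by (10), at every level we have
$$\eta^{1.01}\big|\mathbb E\,\sigma^\top N^{\rm lo}\sigma\big|=|\mathbb E\langle v,\sigma\rangle|\le\Gamma\sqrt\eta\,\mathbb E\|v\|_*+O(\eta^9).$$
Independence of the signs and (10) give
$$\mathbb E_\phi v_i^2\le\sum_j(N^{\rm lo}_{ij})^2+\eta^{2.02}(N1)_i^2\le2\eta^{1.1}W_i(N1)_i.$$
By (9), $\mathbb E\|v\|_*^2=O(\eta^{1.07})$. Hence $|\mathbb E\,\sigma^\top N^{\rm lo}\sigma|=O(\eta^{0.025})$ at every level, including zero.

*Large entries.* Use common uniform variables to couple $\xi^0$ and $\xi^s$ with vectors $\xi^\pm$ of means $\bar z\pm\eta$. Then both $\xi^0$ and $\xi^s$ lie between $\xi^-$ and $\xi^+$.

Let $G_i(w)=\mathbb E_u\partial_iF(w+u)$. This function is multilinear and non-increasing, and its gradient at $\xi$ is minus row $i$ of $N(\xi)$. For uniform signs $\rho\in\{\pm1\}^I$, put
$$T_i(\rho)=G_i(\xi^0+\gamma\rho)-G_i(\xi^s+\gamma\rho).$$
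Then $|T_i|\le W_i$ and
$$\mathbb E_\rho[T_i\rho_j]=\gamma\big(N_{ij}(\xi^s)-N_{ij}(\xi^0)\big).$$
For a unit vector $e$, Khintchine's inequality bounds the $L^{10}$ norm of $\langle e,\rho\rangle$ by an absolute constant. Hölder's inequality therefore gives
$$\|N_i(\xi^s)-N_i(\xi^0)\|_2=O(\|T_i\|_{10/9})=O\big(W_i^{0.1}(\mathbb E_\rho|T_i|)^{0.9}\big).$$
Monotonicity, multilinearity, and (9) give
$$\sum_i\mathbb E|T_i|\le\sum_i\mathbb E\big[G_i(\bar z-\eta)-G_i(\bar z+\eta)\big]=O(\eta^{0.97}).$$
A second application of Hölder's inequality yields
$$\sum_i\mathbb E\|N_i(\xi^s)-N_i(\xi^0)\|_2=O(\eta^{0.873}).$$

By (10), row $i$ of $N^{\rm hi}(\xi^s)-N^{\rm hi}(\xi^0)$ has at most $1/(\eta^{1.1}\nu)=\eta^{-1.62}$ nonzero entries. Taking the part of an entry above a threshold is 1-Lipschitz. By Cauchy–Schwarz,
$$\mathbb E\sum_{i,j}\big|N^{\rm hi}_{ij}(\xi^s)-N^{\rm hi}_{ij}(\xi^0)\big|=O(\eta^{0.873-0.81})=O(\eta^{0.063}).$$
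Adding the bounds for the small and large entries proves the lemma. ■

### 4.5 Performance guarantee

**Lemma 7** In the second alternative of Lemma 6,
$$\mathbb EF(z+\eta\sigma)\ge1/2+\eta-O(\eta^{1.01}).$$

**Proof** Put $z'=z+\eta\sigma$. We estimate the terms of (3) at $z'$.

Lemma 5(b) and the probe $\psi\circ d$ give
$$\langle\pi,d\rangle=\langle g,d\rangle+\sum_i\psi_id_i^2+O(\zeta^3)\ge\langle g,d\rangle-O(\zeta^3).$$
Since $\mathbb Ez'=1/2+d/4+\eta\sigma$, it follows that
$$\mathbb E\langle\pi,z'-\tfrac12\rangle\ge\tfrac14\langle g,d\rangle+2\eta(f_1-f_0)-O(\zeta^3).\tag{11}$$

Next, (9) gives $\mathbb E\|\nabla F(z')-\nabla F(z)\|_1=O(\eta^{0.97})$. Also, $1_O-z'$ differs from $\sigma/2$ by $O(\zeta)$ in each coordinate. Using Lemma 5(a) and $\zeta\nu=\eta^{1.01}$, we get
$$\begin{aligned}-\mathbb E\langle\nabla F(z'),1_O-z'\rangle={}&-\mathbb E\langle\nabla F(z),1_O-z^0\rangle+\mathbb E\langle\nabla F(z),D\rangle\\&+\frac12\int_0^\eta\mathbb E\,\sigma^\top M(z+s\sigma)\sigma\,ds+O(\eta^{1.01}).\end{aligned}\tag{12}$$

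Consider the first term on the right. Conditional on $z^0=(1+d)/2$, it is $O(\eta^2)$ by calibration. Conditional on $z^0=1/2$, calibration and Lemma 5(c) make it $-\langle g,d\rangle/2+O(\zeta^3)$. Its average therefore cancels $\langle g,d\rangle/4$ in (11), up to $O(\zeta^3)$.

For the second term, Gaussian integration by parts gives
$$\mathbb E\langle\nabla F(z),D\rangle=-\frac\eta2\,\mathbb E\langle M(z),\Sigma\rangle+O(\eta^2).$$
To justify the error term, note that each coordinate is clipped with probability at most $2\exp(-\eta^{-0.02})$. The resulting errors are Gaussian tails multiplied by $\sum_iV_i$ or by $\sum_iW_i/\nu$, and both sums are polynomial in $1/\eta$.

By (1) and Lemma 6, the second and third terms of (12) have sum at least $-O(\eta^{1.025})$. Substituting into (3) gives
$$2\,\mathbb EF(z')\ge(1+2\eta)(f_1+f_0)-4\eta f_0-O(\eta^{1.01}).$$
Apply (2). Since $\zeta^2/2\ge4\eta$ for small $\eta$, the right side is at least $1+2\eta-O(\eta^{1.01})$. ■

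**Theorem 4** For non-negative submodular functions,
$$\lim_{\Delta\to0}\ \liminf_{n\to\infty}\frac{\ln Q(n,1/2+\Delta)}{\Delta^2n}=\lim_{\Delta\to0}\ \limsup_{n\to\infty}\frac{\ln Q(n,1/2+\Delta)}{\Delta^2n}=2.$$

**Proof** For the lower bound, apply Theorem 1 with $w=2\Delta-O(\Delta^2)$.

For the upper bound, consider the calibrated $d$ in Algorithm 3. If Step 2 succeeds, or if the first alternative of Lemma 6 holds, the algorithm obtains value $1/2+\eta$ with probability $1-o(1)$.

Otherwise, consider an ideal trial at level $\eta$. By multilinearity, its candidate $\xi+u$ has expected value $\mathbb EF(z+\eta\sigma)$. Since $F\le1$, Lemma 7 shows that this candidate has value at least $1/2+\eta-O(\eta^{1.01})$ with probability at least $\eta^2$. By the sampling principle, Step 3 finds such a candidate with probability $1-o(1)$.

The initial smoothing and the rounding lose $O(\eta^2)$. The total number of queries is $n^{O_\eta(1)}e^{Rn}$. Choose $\eta=\Delta+O(\Delta^{1.01})$ to obtain ratio $1/2+\Delta$. Letting $n\to\infty$ and then $\Delta\to0$ bounds the limit by $2/(1-7\gamma)^2$. Since $\gamma$ is arbitrarily small, the theorem follows. ■

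## 5 Conclusion

Under Definition 1, the polynomial-query coverage threshold is $\omega/(1+\omega)$, and a small excess $\Delta$ costs $\exp(\Theta(\Delta^2n))$ queries. For submodular functions, the constant in this exponent tends to 2 as $\Delta\to0$. Given an upper bound on the optimal cost, Theorem 3 transfers these algorithms to a single pass, with the exponential work confined to the stored pool.

We have not determined the exact exponent at a fixed ratio between $1/2$ and $1$, or the leading constant when $\omega<1$. Algorithm 3 is also not intended for practice: its overhead is a polynomial whose degree depends on $\Delta$.
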